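\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\def\Xb{{\boldsymbol X}}
\def\Zb{{\boldsymbol Z}}
\def\tr{{\rm tr}\,}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cT{\mathcal{T}}
\def\cR{\mathcal{R}}
\def\cK{\mathcal{K}}
\def\I{\mathcal{I}}
\def\ii{{\rm i}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the sensitivity of product-PCA to its random partition in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Product-PCA (PPCA) is a robust variant of principal component analysis (PCA) that splits the sample at random into two halves. Its output is therefore random even when the data are fixed. We determine how the PPCA eigenvalues depend on the split when the dimension is proportional to the sample size $n$. The largest noise eigenvalue has a sharp transition. Exchanging $o(n^{2/3})$ observations between the halves leaves it unchanged on the scale of its fluctuations, while exchanging $n^{2/3+\epsilon}$ observations replaces it by an independent Tracy--Widom variable. Hence its limiting fluctuation is created entirely by the split and is independent of every statistic of the data. For the signal eigenvalues of Gaussian data, we find the correlation between any two splits and the share of the variance that the split causes. This share falls from one at the detection threshold to zero for strong signals, and it equals the efficiency loss of PPCA relative to PCA.
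\end{abstract}

\section{Introduction}

Principal component analysis (PCA) estimates the leading eigenvalues of a covariance matrix $\Sigma$ by those of the sample covariance matrix. Product-PCA (PPCA; Hung and Huang, 2023) modifies it in order to resist outliers. Let $\Xb=[X_1,\ldots,X_n]$ consist of $n=2m$ mean-zero observations in $\mathbb{R}^p$. PPCA draws a partition $\sigma$ of the sample into halves $\Xb_1$ and $\Xb_2$, forms $\hat S_l=\Xb_l\Xb_l^\top/m$, and reports the singular values
\[
\hat\lambda_1(\sigma)\ge\hat\lambda_2(\sigma)\ge\cdots\qquad{\rm of}\qquad \hat S_1^{1/2}\hat S_2^{1/2}.
\]
By polar decomposition, the nonzero ones are the singular values of the cross data matrix $\Xb_1^\top\Xb_2/m$ of Yata and Aoshima (2010). Everything below thus applies to their method as well.

Hung, Yeh, and Huang (2024) study PPCA with $p/n\to c\in(0,\infty)$ and bounded spikes. They obtain the limiting spectrum, the threshold above which a spike is visible, and the limits of the spiked eigenvalues. These limits are the same for every partition. Hung et al.\ (2025) examine what partitioning does for robustness, with $p$ fixed. Neither work addresses a question that has no counterpart for PCA: \textit{if two analysts run PPCA on the same data, how different are their answers?}

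We show that the two analysts' largest noise eigenvalues behave as if they had been computed from independent data sets. This happens as soon as the partitions differ in slightly more than $n^{2/3}$ observations, and the exponent $2/3$ is sharp. Their signal eigenvalues remain correlated, and we compute the correlation.

The closest results are decorrelation theorems in random matrix theory. Bordenave, Lugosi, and Zhivotovskiy (2020) show that the top eigenvector of a Wigner matrix is lost when more than $n^{5/3}$ entries are resampled, and Wang (2022) extends this to PCA. Bao et al.\ (2025) prove that the top eigenvalues of a Wigner matrix and of a minor become independent when $n^{2/3+\epsilon}$ rows and columns are deleted, a scale found for the Gaussian unitary ensemble by Forrester and Nagao (2011). In these works part of the data is replaced or removed. Here both matrices use all of the same observations, and PCA does not change at all. Cipolloni, Erd\H{o}s, and Schr\"oder (2021) obtain bulk universality for $H+xA$ conditionally on a Wigner matrix $H$, and we follow their passage from pairwise independence to a conditional limit.

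The independence proofs of Bao et al.\ and Cipolloni et al.\ use local laws for products of two resolvents of deformed Wigner matrices, together with Dyson Brownian motion. Those laws do not cover our pair of matrices. We use a planting argument that needs only known laws for a single resolvent.

Section~2 states the main theorems, Section~3 applies them to rank selection, and Section~4 lists what remains open. The Appendix contains the proofs.

\section{Sensitivity of PPCA to the Partition}

We work with the generalized spiked model (GSM) in the block form of Bai and Yao (2012).
\begin{itemize}
\item[(C1)] $\Xb=\Sigma^{1/2}\Zb$, where the entries of $\Zb$ are real and independent, with mean 0, variance 1, and uniformly bounded moments of each order.
\item[(C2)] $n=2m\to\infty$ and $p/n\to c\in(0,\infty)$.
\item[(C3)] $\Sigma={\rm diag}(\lambda_1,\ldots,\lambda_{r_0})\oplus T$, with $r_0\ge0$ and the $\lambda_j$ fixed. The matrix $T$ is positive definite with $\|T^{-1}\|$ bounded, and its empirical spectral distribution converges to $H$. Moreover, $\|T\|\to u_H=\sup{\rm supp}(H)<\infty$ and $\int(u_H-t)^{-2}dH(t)=\infty$.
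\end{itemize}
For Gaussian data the block form is no restriction, by rotation invariance. The integral condition holds, for example, if $H$ has an atom or a square-root edge at $u_H$. The simple spiked model (SSM) is the case $T=I$.

\subsection{The case of GSM}

For $\lambda>\|T\|$ put
\begin{equation}
\psi(\lambda)=\lambda+\frac{2\lambda}{n}\tr\frac{T^2}{\lambda^2-T^2},\qquad
a_\pm(\lambda)=\frac1n\tr\frac{T^2}{(\lambda\mp T)^2}.
\end{equation}
Dots denote derivatives, so that $\dot\psi=1-a_+-a_-$. Let $\lambda^*$ be the unique zero of $\dot\psi$ in $(\|T\|,\infty)$, and set
\[
b=\psi(\lambda^*),\qquad s=\{\lambda^{*4}\ddot\psi(\lambda^*)/2\}^{1/3}.
\]
The quantities $\psi$, $\lambda^*$ and $b$ are finite-$n$ versions of the spike map, the threshold and the spectral edge of Hung, Yeh, and Huang (2024). By (C3), $\lambda^*$ has a limit larger than $u_H$. We assume throughout that, for some $0\le r\le r_0$,
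\[
\lambda_1>\cdots>\lambda_r>\lim\lambda^*>\lambda_{r+1}\ge\cdots\ge\lambda_{r_0}>0.
\]
Thus $\hat\lambda_{r+1}$ is the largest noise eigenvalue. Its standardized version is
\[
\xi(\sigma)=n^{2/3}\{\hat\lambda_{r+1}(\sigma)-b\}/s.
\]
The distance $k=k(\sigma,\sigma')$ between two partitions is the least number of exchanges, each of one observation from either half, that turn $\sigma$ into $\sigma'$. The order of the halves is ignored, so $0\le k\le n/4$. Let $F_1$ be the Tracy--Widom distribution function of type 1.

\begin{thm}\label{thm.transition}
Suppose that (C1)--(C3) hold, and let $\sigma,\sigma'$ be any deterministic sequences of partitions.
\begin{enumerate}
\item[(a)] The law of $\xi(\sigma)$ converges to $F_1$.
\item[(b)] If $k/n^{2/3}\to0$, then $\xi(\sigma)-\xi(\sigma')\stackrel{p}{\to}0$.
\item[(c)] If $k\ge n^{2/3+\epsilon}$ for some $\epsilon>0$, then $\PP\{\xi(\sigma)\le u,\ \xi(\sigma')\le u'\}\to F_1(u)F_1(u')$ for all $u,u'$.
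\end{enumerate}
\end{thm}

Part~(a) follows from known results after conditioning on one half. The main assertion is (c), and (b) shows that its exponent cannot be lowered. Two random partitions are at distance about $n/4$, which leads to a limit theorem for a fixed data set.

\begin{thm}\label{thm.conditional}
Suppose that (C1)--(C3) hold. Let $\sigma,\sigma_1,\ldots,\sigma_L$ be uniform random partitions, independent of each other and of $\Xb$, with $L$ fixed.
\begin{enumerate}
\item[(a)] $\sup_u|\PP\{\xi(\sigma)\le u\mid\Xb\}-F_1(u)|\stackrel{p}{\to}0$.
\item[(b)] For all $u_1,\ldots,u_L$ and all events $\mathcal{A}_n$ determined by $\Xb$,
\[
\PP\{\mathcal{A}_n,\ \xi(\sigma_1)\le u_1,\ldots,\xi(\sigma_L)\le u_L\}-\PP(\mathcal{A}_n)\prod_{i=1}^LF_1(u_i)\to0.
\]
\end{enumerate}
\end{thm}

A typical data set therefore reproduces the whole Tracy--Widom law as the partition varies. In particular, $\xi(\sigma)$ is asymptotically independent of all the PCA eigenvalues of the same data.

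Signal eigenvalues behave differently. For $j\le r$ define
\[
\zeta_j(\sigma)=\frac{\sqrt n\,\{\hat\lambda_j(\sigma)-\psi(\lambda_j)\}}{\{2\lambda_j^2\dot\psi(\lambda_j)\}^{1/2}}.
\]

\begin{thm}\label{thm.signal}
Suppose that (C1)--(C3) hold and $\Zb$ is Gaussian. Fix $j\le r$ and write $a_\pm=\lim a_\pm(\lambda_j)$.
\begin{enumerate}
\item[(a)] If $\sigma,\sigma'$ are deterministic and $1-4k/n\to\omega$, then $(\zeta_j(\sigma),\zeta_j(\sigma'))$ converges in law to a centered normal vector with unit variances and correlation
\[
\varrho_j(\omega)=\frac{(1-a_+-a_-)\{1-a_-(1-\omega^2)\}}{1-a_+-a_-+a_+a_-(1-\omega^2)}.
\]
\item[(b)] For a uniform random partition $\sigma$, the conditional law of $\zeta_j(\sigma)$ given $\Xb$ converges in distribution to the random measure $N(\sqrt{1-f_j}\,G,\,f_j)$, where $G\sim N(0,1)$ and
\[
f_j=1-\varrho_j(0)=\frac{a_-}{1-a_+}.
\]
\end{enumerate}
\end{thm}

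Thus $f_j$ is the share of the asymptotic variance that is due to the partition. It also measures efficiency. When $T$ is known, the bias-corrected estimator $\psi^{-1}(\hat\lambda_j)$ has asymptotic variance $2\lambda_j^2/\{n(1-a_+-a_-)\}$. The corresponding variance for PCA is $2\lambda_j^2/\{n(1-a_+)\}$ (Paul, 2007; Bai and Yao, 2012). The efficiency of PPCA relative to PCA is therefore $1-f_j$, so the partition accounts for all of the excess variance.

\subsection{The case of SSM}

Let $T=I$ and read $c$ as $(p-r_0)/n$. Then $\lambda^*=(1+c+\sqrt{c^2+4c})^{1/2}$ and
\[
b=\lambda^*+\frac{2c\lambda^*}{\lambda^{*2}-1},\qquad
s^3=\frac{2c\lambda^{*5}(\lambda^{*2}+3)}{(\lambda^{*2}-1)^3},\qquad
f_j=\frac{c(\lambda_j-1)^2}{(\lambda_j+1)^2\{(\lambda_j-1)^2-c\}}+o(1).
\]
These formulas distinguish three ranges of signal strength.
\begin{itemize}
\item For strong signals, $f_j\approx c/\lambda_j^2$ and the partition hardly matters. This agrees with the absence of efficiency loss that Hung and Huang (2023) find for diverging spikes.
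\item As $\lambda_j\downarrow\lambda^*$ we have $f_j\uparrow1$, which matches Theorem~\ref{thm.conditional}. For $c=2$ the threshold is $2.54$, and the partition causes 71\%, 25\% and 6\% of the variance at $\lambda_j=2.6$, $3$ and $5$.
\item A single spike in $(1+\sqrt c,\lambda^*)$ is visible to PCA. Here $r=0$, so the fluctuation of the largest PPCA eigenvalue is nevertheless asymptotically independent of the data.
\end{itemize}

\section{Rank Selection with Repeated Partitions}

Hung, Yeh, and Huang (2024) estimate the rank by counting the eigenvalues above the edge, $\hat r(\sigma)=\sum_j\I\{\hat\lambda_j(\sigma)>b\}$. Theorem~\ref{thm.transition}(a) also supplies the $p$-value $1-F_1(\xi(\sigma))$ for testing rank $r$ against a larger rank. Both procedures treat $T$ as known.

\begin{prop}\label{prop.rank}
In the setting of Theorem~\ref{thm.conditional}, the following hold.
\begin{enumerate}
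\item[(a)] $\PP\{\hat r(\sigma)=r\mid\Xb\}\stackrel{p}{\to}F_1(0)\approx0.83$. The most frequent value of $\hat r$ over $L_n\to\infty$ independent partitions is consistent for $r$.
\item[(b)] The $p$-values from $\sigma_1,\ldots,\sigma_L$ converge jointly to independent uniform variables.
\end{enumerate}
\end{prop}

This has two practical consequences.
\begin{itemize}
\item On a typical data set, about 17\% of the partitions overestimate the rank, and a vote removes the error. On pure noise, the same counting rule for PCA fails for about 17\% of the data sets, and rerunning it changes nothing.
\item The $p$-values from repeated data splitting are in general only exchangeable, and combining them needs special calibration (Guo and Shah, 2023). Here rules for independent tests, such as Fisher's, are asymptotically exact. On the other hand, an analyst who reports the best of $L$ runs at level $\alpha$ has limiting type~I error $1-(1-\alpha)^L$.
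\end{itemize}

\section{Discussion}

In the proportional regime, the partition contributes to the PPCA eigenvalues on the same scale as sampling error. It causes an explicit share of the fluctuation of each signal eigenvalue and all of the fluctuation of the largest noise eigenvalue.

We have not found the joint law for $k\asymp n^{2/3}$, nor removed the factor $n^\epsilon$ from Theorem~\ref{thm.transition}(c). Condition (C1) asks for all moments, while the first-order theory needs four, and Theorem~\ref{thm.signal} is proved only for Gaussian data. It would also be interesting to know how far $\hat\lambda_{r+1}$ can be moved by a partition chosen after seeing the data.

\appendix
\section{Appendix: Proofs}

\subsection{Notation and quoted results}

An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\epsilon V$ w.o.p.\ for every $\epsilon>0$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants. All estimates are uniform in the partitions. For a deterministic matrix $A$ and a vector $v$ with entries as in (C1), Lemma~B.26 of Bai and Silverstein (2010) gives
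\begin{equation}\label{quad}
v^\top Av-\tr A\prec\|A\|_F.
\end{equation}

Let $q=p-r_0$. Let $W$ be $q\times N$ with entries as in (C1) and $N\asymp n$. Let $\Omega\ge0$ be deterministic with $\|\Omega\|\lesssim1$ and $\tr\Omega\gtrsim n$. Put
\[
B=W^\top\Omega W/N,\qquad \phi_\Omega(y)=y+\frac yN\tr\frac{\Omega}{y-\Omega}.
\]
Let $y_*$ be the critical point of $\phi_\Omega$ in $(\|\Omega\|,\infty)$ and let $e=\phi_\Omega(y_*)$. Let $y(z)$ be the solution of $\phi_\Omega(y)=z$ in the upper half-plane, extended continuously to real $z$. Suppose that $y_*-\|\Omega\|\gtrsim1$. Then $e$ is a regular edge, $y(z)$ is H\"older-$\frac12$ near $e$ and analytic to its right, and the following hold for some constant $c_0>0$ and any fixed $C$ and $\epsilon>0$.
\begin{itemize}
\item[(F1)] $\lambda_{\max}(B)-e\prec n^{-2/3}$. For Gaussian $W$, the law of $N^{2/3}\{\lambda_{\max}(B)-e\}/\{y_*^4\ddot\phi_\Omega(y_*)/2\}^{1/3}$ converges to $F_1$.
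\item[(F2)] For $e-c_0\le{\rm Re}\,z\le C$ and $n^{-1+\epsilon}\le\eta={\rm Im}\,z\le1$,
\[
N^{-1}\tr(z-B)^{-1}-1/y(z)\prec(n\eta)^{-1}.
\]
\item[(F3)] If also $|z-e|\le c_0$, every entry of $z(z-\Omega WW^\top/N)^{-1}\Omega-\Omega\{1-\Omega/y(z)\}^{-1}$ is
\[
O_\prec\big(\{{\rm Im}\,y(z)/(n\eta)\}^{1/2}+(n\eta)^{-1}\big).
\]
\end{itemize}
The estimates are Theorems~3.14 and~3.16 of Knowles and Yin (2017). For the limit law see Lee and Schnelli (2016) and Fan and Johnstone (2022). By a net argument the estimates hold simultaneously in $z$. If ${\rm Re}\,z-e\gtrsim1$, Cauchy's formula on a small circle improves the error in (F2) to $O_\prec(n^{-1})$, including for real $z$.

Let $\chi_1^\top,\ldots,\chi_{r_0}^\top$ be the first rows of $\Zb$. Let $Z$ consist of the other $q$ rows, with halves $Z_1,Z_2$. Let $P_1,P_2$ be the coordinate projections of $\mathbb{R}^n$ onto the halves of $\sigma$, and let $D=P_1-P_2$. Define
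\[
Y=\frac1{\sqrt m}\begin{pmatrix}ZP_1\\ ZP_2\end{pmatrix},\qquad
\cT=\begin{pmatrix}0&T\\ T&0\end{pmatrix},\qquad M=Y^\top\cT Y.
\]
The eigenvalues of $M$ are the singular values of $Z_1^\top TZ_2/m$ and their negatives. Write
\[
\mu=\lambda_{\max}(M),\qquad R(z)=(z-M)^{-1},\qquad g(z)=n^{-1}\tr R(z).
\]
The halves have equal size, so $\tr P_1R=\tr P_2R$. For $E\ge b$, let $\lambda_E\ge\lambda^*$ solve $\psi(\lambda_E)=E$.

\subsection{One partition}

\begin{lemma}\label{lem.one}
\begin{enumerate}
\item[(a)] $\mu-b\prec n^{-2/3}$. For Gaussian $Z$, the law of $n^{2/3}(\mu-b)/s$ converges to $F_1$.
\item[(b)] If $|z-b|\le n^{-1/2}$ and $\eta={\rm Im}\,z\ge n^{-5/6}$, then $g(z)-1/\lambda^*\prec|z-b|^{1/2}+(n\eta)^{-1}$.
\item[(c)] If $b+n^{-2/3+\epsilon}\le E\le C$, then $g(E)-1/\lambda_E\prec n^{-1/3}$ and $\tr R(E)^2\prec n^{4/3}$. If $E-b\gtrsim1$, the first error is $O_\prec(n^{-1})$.
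\end{enumerate}
\end{lemma}

\begin{proof}
By (C3), the quoted results apply to $B_2=Z_2^\top T^2Z_2/m$. Since $\phi_{T^2}(\lambda^2)=\lambda\psi(\lambda)$, we have $\dot\phi_{T^2}(\lambda^{*2})=b/(2\lambda^*)>1/2$. Hence $\lambda^*b$ exceeds the edge of $B_2$ by a positive constant.

From now on let $\Omega=TZ_2Z_2^\top T/m$, which has the same nonzero eigenvalues as $B_2$. For $\lambda$ in a small fixed complex neighborhood of $[\lambda^*,C]$ and $y=\lambda\psi(\lambda)$, the improved (F2) gives
\begin{equation}\label{compose}
\phi_\Omega(y)=\frac{y^2}{m}\tr(y-B_2)^{-1}=\psi(\lambda)^2+O_\prec(n^{-1}).
\end{equation}
By Cauchy's estimates we may differentiate this relation. As $dy/d\lambda=b$ at $\lambda^*$, the quantities attached to $\Omega$ satisfy
\begin{equation}\label{edge}
\big(y_*,\ e,\ \ddot\phi_\Omega(y_*)\big)=\big(\lambda^*b,\ b^2,\ 2\ddot\psi(\lambda^*)/b\big)+O_\prec(n^{-1}).
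\end{equation}
Thus w.o.p.\ the quoted results apply, given $Z_2$, to $B=Z_1^\top\Omega Z_1/m$. We have $\mu^2=\lambda_{\max}(B)$ and $g(z)=(z/m)\tr(z^2-B)^{-1}$, and (a) and (b) follow.

For (c), take $\eta=n^{-2/3}$. By (F2), (\ref{compose}) and H\"older continuity, $g(E+\ii\eta)=1/\lambda_E+O_\prec(n^{-1/3})$. Any real $x$ at distance at least $\eta$ from the spectrum satisfies
\begin{equation}\label{realaxis}
\tr R(x)^2\le2n\eta^{-1}|{\rm Im}\,g(x+\ii\eta)|,\qquad |g(x)-g(x+\ii\eta)|\le\eta n^{-1}\tr R(x)^2.
\end{equation}
By (a) this applies to $x=E$ w.o.p. The last assertion follows from (\ref{compose}) and the improved (F2).
\end{proof}

We handle the spikes by the usual finite-rank reduction (see Benaych-Georges, Guionnet, and Ma\"{\i}da, 2011). The nonzero $\hat\lambda_j$ are the positive eigenvalues of $M+U\Lambda U^\top$, where
\[
U=n^{-1/2}[\chi_1,\ldots,\chi_{r_0},D\chi_1,\ldots,D\chi_{r_0}],\qquad
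\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_{r_0},-\lambda_1,\ldots,-\lambda_{r_0}).
\]
Let $n_-$ count negative eigenvalues. Computing the inertia of $\left(\begin{smallmatrix}x-M&U\\ U^\top&\Lambda^{-1}\end{smallmatrix}\right)$ by its two Schur complements gives, for $x>0$ outside the spectrum of $M$,
\begin{equation}\label{count}
\#\{j:\hat\lambda_j>x\}=n_-(x-M)+n_-\{\Lambda^{-1}-U^\top R(x)U\}-r_0.
\end{equation}
If $x$ depends only on $Z$, then (\ref{quad}) and $\tr DR=0$ give
\begin{equation}\label{URU}
U^\top R(x)U=g(x)I+O_\prec(\|R(x)\|_F/n).
\end{equation}

\begin{lemma}\label{lem.stick}
W.o.p., $|\hat\lambda_{r+1}-\mu|\le n^{-3/4}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem.one}(b) at $z=\mu+\ii n^{-2/3}$ shows that $M$ has $O_\prec(1)$ eigenvalues in $[\mu-n^{-3/4},\mu]$. So w.o.p.\ this interval contains a point $x_1$ at distance at least $n^{-4/5}$ from the spectrum. Let $x_2=\mu+n^{-3/4}$. At both points, Lemma~\ref{lem.one}(b) and (\ref{realaxis}) with $\eta=n^{-4/5}$, followed by (\ref{URU}), give $U^\top RU=I/\lambda^*+O_\prec(n^{-1/5})$. The matrix $\Lambda^{-1}-I/\lambda^*$ has $r_0+r$ negative eigenvalues and none near zero. Hence (\ref{count}) is at least $r+1$ at $x_1$ and equals $r$ at $x_2$.
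\end{proof}

\subsection{Two partitions: planting a vector}\label{sec.plant}

In this subsection and the next, $Z$ is Gaussian, so we may take $T={\rm diag}(t_1,\ldots,t_q)$. Let $\tilde Z$ be an independent copy of $Z$. For $\rho\in[0,1]$ put $Z'=\rho Z+(1-\rho^2)^{1/2}\tilde Z$. Primed objects are built from $(Z',\sigma')$, with the halves labeled so that $k$ observations leave each half. Fix a small $\epsilon>0$ and set
\[
\omega=1-4k/n,\qquad \tau=k/n+1-\rho,\qquad \nu=n^{\epsilon/10}.
\]
All resolvents are evaluated at $E=b+\kappa$, where $n^{-2/3+\epsilon}\le\kappa\le C$. Write $\lambda=\lambda_E$ and $a_\pm=a_\pm(\lambda)$. Then $a_\pm\gtrsim1$ and
\begin{equation}\label{margin}
1-a_+-a_-=\dot\psi(\lambda)\gtrsim\sqrt\kappa\ge\nu^5n^{-1/3}.
\end{equation}

The idea is to draw a Gaussian vector $x$ with covariance $R/n$, which leans toward the top eigenvector of $M$, and then to condition on $x$. The vector is that of the mean spherical spin glass (compare Kosterlitz, Thouless, and Jones, 1976), and reversing the order of sampling is the planting device (Achlioptas and Coja-Oghlan, 2008). We also condition on all but four directions of the data. This cancels the large determinant in the density and leaves a $4\times4$ problem.

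For any matrix $Y$ with $2q$ rows, define $M=Y^\top\cT Y$, $R=(E-M)^{-1}$ and
\begin{equation}\label{calR}
\cR=\cT+\cT YRY^\top\cT=(\cT^{-1}-YY^\top/E)^{-1},\qquad \Pi=(\cT^{-1}-1/\lambda)^{-1}.
\end{equation}
Call $Y$ \textit{good} if
\begin{gather*}
\|Y\|\lesssim1,\qquad M\le E-\kappa/2,\qquad \tr R\lesssim n,\qquad \tr R^2\le\nu n^{4/3},\\
|n^{-1}\tr\Delta(\cR-\Pi)_{ll'}|\lesssim\nu n^{-1/3},
\end{gather*}
the last for each of the four $q\times q$ blocks and all diagonal $\Delta$ with $\|\Delta\|\le1$.

\begin{lemma}\label{lem.good}
W.o.p., $YO$ and $Y'O$ are good simultaneously for all matrices $O$ with $n$ rows and at least $n-4$ orthonormal columns.
\end{lemma}

\begin{proof}
Take first $O=I$. The first four properties follow from Lemma~\ref{lem.one} and $\|Z\|\lesssim\sqrt n$. Let $[\alpha]$ denote the index pair $\{\alpha,q+\alpha\}$, and let $R^{(\alpha)}$ be the resolvent with row $\alpha$ of $Z$ deleted. Schur's formula for $\left(\begin{smallmatrix}\cT^{-1}&-Y\\ -Y^\top&E\end{smallmatrix}\right)$ gives
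\[
(\cR_{[\alpha][\alpha]})^{-1}=(\cT_{[\alpha][\alpha]})^{-1}-Y_{[\alpha]}R^{(\alpha)}Y_{[\alpha]}^\top
=(\cT_{[\alpha][\alpha]})^{-1}-I/\lambda+O_\prec(n^{-1/3}).
\]
Here we used (\ref{quad}) and Lemma~\ref{lem.one}(c) for the reduced model, whose $\psi$ differs from ours by $O(n^{-1})$. The numbers $\pm1/t_\alpha-1/\lambda$ are bounded away from zero. So $(\cR-\Pi)_{[\alpha][\alpha]}\prec n^{-1/3}$ uniformly in $\alpha$, which gives the fifth property.

For general $O$, the first four properties persist by interlacing. By (\ref{calR}), $\cR$ changes by a matrix of rank at most 4 and norm $O(1/\kappa)$. The normalized traces therefore change by $O(1/(n\kappa))=O(n^{-1/3})$. The proof for $Y'$ is the same.
\end{proof}

On the event $\mu<E$, which holds w.o.p., draw $x\sim N(0,R/n)$ given $(Z,\tilde Z)$. Put
\[
x_l=P_lx,\qquad \hat x_l=x_l/\|x_l\|,\qquad x_\pm=(\hat x_1\pm\hat x_2)/\sqrt2.
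\]
The two partitions divide the sample into at most four nonempty cells. Let the columns of $O_V$ be the normalized restrictions of $x$ to these cells. Their span $V$ contains $x_\pm$ and is invariant under $D$ and $D'$. We identify vectors in $V$ with their coordinates. Let $O_0$ be an orthonormal basis of $V^\perp$ that is a measurable function of $x$, with each column supported in one cell.

Write $Y_V=YO_V$ and $Y_0=YO_0$, and let $M_0,R_0,\cR_0$ be built from $Y_0$. Do the same for $Y'$, with the same $O_V$ and $O_0$. The Schur complements of $E-M$ and $E-M'$ on $V$ are
\[
S=E-Y_V^\top\cR_0Y_V,\qquad S'=E-Y_V'^\top\cR_0'Y_V'.
\]
Let $\mathcal{H}\subset\mathbb{R}^{2q}$ consist of the columns of $Y_V'$ and the vectors $m^{-1/2}(TZx_l,0)$ and $m^{-1/2}(0,TZx_l)$ for $l=1,2$. With $a_0=n^{-1}\tr T^2(\lambda^2-T^2)^{-1}>0$, define
\[
\cK=a_+x_+x_+^\top+a_-D'x_-x_-^\top D'-a_0\big(x_-x_-^\top+D'x_+x_+^\top D'\big).
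\]

\begin{lemma}\label{lem.plant}
W.o.p., for $l=1,2$,
\begin{equation}\label{xgood}
\big|\|x_l\|^2-1/(2\lambda)\big|\le\nu n^{-1/3},\qquad |\hat x_l^\top DD'\hat x_l-\omega|\le\nu n^{-1/2},
\end{equation}
and the following hold:
\begin{enumerate}
\item[(i)] $\|S'/\lambda-I+\rho^2\cK\|\lesssim\nu n^{-1/3}$;
\item[(ii)] $\lambda_{\min}(S')\gtrsim\sqrt\kappa+\tau$;
\item[(iii)] $|h^\top\cR_0'\tilde h|\le\nu$ and $\|R_0'Y_0'^\top\cT h\|\le\nu n^{1/6}$ for all $h,\tilde h\in\mathcal{H}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (\ref{xgood}) follows from (\ref{quad}) and Lemma~\ref{lem.one}(c). The law of $x$ is invariant under rotations within each half of $\sigma$. So $\hat x_l$ is uniform on a sphere, which gives the second bound. Let $\mathcal{F}$ be generated by $(x,ZO_0,\tilde ZO_0)$. Let $\mathcal{G}\in\mathcal{F}$ be the event that (\ref{xgood}) holds and $Y_0,Y_0'$ are good. By Lemma~\ref{lem.good}, $\mathcal{G}$ holds w.o.p. We now fix a point of $\mathcal{G}$.

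\textit{Step 1: the conditional law.} The density of $(Z,\tilde Z,x)$ is proportional to
\[
\det(E-M)^{1/2}\,\I\{M<E\}\exp\Big\{-\tfrac12\|Z\|_F^2-\tfrac12\|\tilde Z\|_F^2-\tfrac{nE}2\|x\|^2+\theta(Z\hat x_1)^\top TZ\hat x_2\Big\},
\]
where $\theta=2\|x_1\|\|x_2\|=1/\lambda+O(\nu n^{-1/3})$. In particular $1-\theta\|T\|\gtrsim1$. For fixed $x$, the map $Z\mapsto(ZO_V,ZO_0)$ is an isometry. Also $\det(E-M)=\det(E-M_0)\det S$, and $M<E$ if and only if $M_0<E$ and $S>0$. The conditional law of $(ZO_V,\tilde ZO_V)$ given $\mathcal{F}$ is therefore
\begin{equation}\label{tilt}
\frac{J\,dQ}{\EE_QJ},\qquad J=(\det S)^{1/2}\,\I\{S>0\}.
\end{equation}
Under $Q$, the matrix $\tilde ZO_V$ is standard Gaussian and independent of $ZO_V$. The rows of $ZO_V$ are independent centered Gaussian vectors, and row $\alpha$ has inverse covariance $I-\theta t_\alpha(x_+x_+^\top-x_-x_-^\top)$.

\textit{Step 2: the assertions hold w.o.p.\ under $Q$.} Put $\gamma_\alpha^\pm=\pm t_\alpha/(\lambda\mp t_\alpha)$. Up to an error $O(\nu n^{-1/3})$, row $\alpha$ of $Z'O_V$ has covariance
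\[
C_\alpha=I+\rho^2(\gamma_\alpha^+x_+x_+^\top+\gamma_\alpha^-x_-x_-^\top).
\]
The matrix $\Pi_{[\alpha][\alpha]}$ has diagonal entries $\lambda(\gamma_\alpha^++\gamma_\alpha^-)/2$ and off-diagonal entries $\lambda(\gamma_\alpha^+-\gamma_\alpha^-)/2$. Each column of $Y_V'$ is a column of $m^{-1/2}Z'O_V$, placed in the block given by its half under $\sigma'$. Since $Y_0'$ is good,
\[
\EE_Q\,Y_V'^\top\cR_0'Y_V'=\frac\lambda n\sum_\alpha\big(\gamma_\alpha^+C_\alpha+\gamma_\alpha^-D'C_\alpha D'\big)+O(\nu n^{-1/3}).
\]
The main term is $(E-\lambda)I+\lambda\rho^2\cK$, because $(\lambda/n)\sum_\alpha(\gamma_\alpha^++\gamma_\alpha^-)=\psi(\lambda)-\lambda$. By (\ref{quad}), the fluctuation about the mean is $O_\prec(\|\cR_0'\|_F/n)=O_\prec(\nu^{1/2}n^{-1/3})$. This proves (i).

For (ii), drop the negative term of $\cK$. What remains has rank at most two and trace $a_++a_-$, and the product of its two largest eigenvalues is $a_+a_-\{1-(x_+^\top D'x_-)^2\}$. By (\ref{xgood}), $x_+^\top D'x_-=\omega+O(\nu n^{-1/2})$. Hence
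\[
\lambda_{\max}(\cK)\le a_++a_--\frac{a_+a_-}{a_++a_-}(1-\omega^2)+O(\nu n^{-1/2}).
\]
Since $1-\omega^2\ge4k/n$, (ii) follows from (i) and (\ref{margin}).

Each $h\in\mathcal{H}$ is a centered Gaussian vector under $Q$, with covariance of norm $O(1/n)$. Thus $\|h\|\prec1$ and $\|(R_0')^{j/2}Y_0'^\top\cT h\|^2\prec n^{-1}\tr(R_0')^j$ for $j=1,2$. With (\ref{calR}) and the goodness of $Y_0'$, this gives (iii).

\textit{Step 3: removing the tilt.} The proof of (i) also applies to $S$, with the same $V$, with $\rho=1$, and with $D$ in place of $D'$. By (\ref{margin}), $\lambda_{\min}(S)\gtrsim\sqrt\kappa$ w.o.p.\ under $Q$. As $\dim V\le4$, we get $\EE_QJ\gtrsim\kappa$. Each column $h$ of $Y_V$ has $h^\top\cT h=0$, and $R_0>0$, so the diagonal entries of $S$ are at most $E$. Hadamard's inequality gives $J\lesssim1$. The density in (\ref{tilt}) is therefore $O(n)$, uniformly on $\mathcal{G}$, and the conclusions of Step~2 hold w.o.p.\ under the true law.
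\end{proof}

\subsection{Decorrelation for Gaussian data}

The top eigenvalues of $M$ and $M'$ are almost surely simple. Let $w,w'$ be their unit eigenvectors, and put $w_l=P_lw$ and $w_l'=P_l'w'$.

\begin{lemma}\label{lem.overlap}
For $l,l'\in\{1,2\}$, uniformly in $\rho$ and $k\ge1$,
\[
|\langle w_l,w'_{l'}\rangle|+m^{-1}|\langle TZw_l,TZ'w'_{l'}\rangle|\prec n^{-1/3}/\tau.
\]
\end{lemma}

\begin{proof}
Take $\kappa=n^{-2/3+\epsilon}$. W.o.p., both $E-\mu$ and $\delta=E-\mu'$ lie in $(0,2\kappa]$. Put $\beta_V=O_V^\top w'$ and $\beta_0=O_0^\top w'$. The $V^\perp$ component of $(E-M')w'=\delta w'$ reads $\beta_0=R_0'Y_0'^\top\cT Y_V'\beta_V+\delta R_0'\beta_0$. Hence
\begin{equation}\label{feature}
\cT Y'w'=\cR_0'Y_V'\beta_V+\delta\cT Y_0'R_0'\beta_0.
\end{equation}
The $V$ component then becomes
\[
S'\beta_V=\delta\beta_V+\delta Y_V'^\top\cT Y_0'R_0'\beta_0.
\]
Lemma~\ref{lem.plant}(ii) and (iii) give $\|\beta_V\|\lesssim\nu\kappa n^{1/6}/\tau$. By (\ref{feature}), $|h^\top\cT Y'w'|\lesssim\nu^2\kappa n^{1/6}/\tau$ for all $h\in\mathcal{H}$. Since $P'_{l'}x_l\in V$, we conclude that w.o.p.
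\begin{equation}\label{xoverlap}
|\langle x_l,w'_{l'}\rangle|+m^{-1}|\langle TZx_l,TZ'w'_{l'}\rangle|\lesssim\nu^2\kappa n^{1/6}/\tau.
\end{equation}

Each term in (\ref{xoverlap}) has the form $|\langle x,v\rangle|$ with $v$ determined by $(Z,Z')$, and we want to bound $|\langle w,v\rangle|$. Given $(Z,Z')$, the variable $\langle x,v\rangle$ is centered Gaussian with variance
\[
v^\top Rv/n\ge\langle w,v\rangle^2/(2n\kappa).
\]
So $|\langle w,v\rangle|\le3\sqrt{n\kappa}\,|\langle x,v\rangle|$ with conditional probability at least $1/2$. Consequently (\ref{xoverlap}) implies that w.o.p.
\[
|\langle w,v\rangle|\lesssim\nu^2n^{2/3}\kappa^{3/2}/\tau\le n^{-1/3+2\epsilon}/\tau.\qedhere
\]
\end{proof}

\begin{prop}\label{prop.gauss}
Let $Z$ be Gaussian, and let $\xi_0(\sigma)=n^{2/3}(\mu-b)/s$ be computed from $(Z,\sigma)$. Then
\[
\EE\{\xi_0(\sigma)-\xi_0(\sigma')\}^2\lesssim k/n^{2/3}.
\]
If $k\ge1$, then for all bounded $\varphi_1,\varphi_2$ with bounded continuous derivatives and every $\epsilon>0$,
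\[
\big|{\rm cov}\{\varphi_1(\xi_0(\sigma)),\varphi_2(\xi_0(\sigma'))\}\big|\lesssim n^{2/3+\epsilon}/k.
\]
\end{prop}

\begin{proof}
The gradient of $\mu$ with respect to $Z$ is
\[
\nabla\mu=(2/m)\,TZ(w_1w_2^\top+w_2w_1^\top),
\]
so $\EE\|\nabla\mu\|_F^2\lesssim1/n$. Changing $\sigma$ to $\sigma'$ has the same effect on $\mu$ as permuting $2k$ columns of $Z$. Given the other columns, the two values of $\mu$ therefore have the same law. By symmetry, all columns contribute equally to $\EE\|\nabla\mu\|_F^2$. The Gaussian Poincar\'e inequality in the $2k$ columns bounds the mean squared difference of the two values by $4(2k/n)\EE\|\nabla\mu\|_F^2\lesssim k/n^2$. This is the first claim.

For the second, we use the Gaussian identity
\[
{\rm cov}\{\Phi_1(Z),\Phi_2(Z)\}=\int_0^1\EE\langle\nabla\Phi_1(Z),\nabla\Phi_2(Z')\rangle\,d\rho,
\]
as in Chatterjee (2014). By Lemma~\ref{lem.overlap},
\[
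\langle\nabla\mu,\nabla\mu'\rangle=\frac4{m^2}\sum_{l,l'}\langle w_l,w'_{l'}\rangle\langle TZw_{3-l},TZ'w'_{3-l'}\rangle\prec n^{-5/3}\tau^{-2}.
\]
The gradients have bounded moments, so the exceptional event is negligible in expectation. The covariance is thus at most a constant times
\[
n^{4/3}\,n^{-5/3+\epsilon}\int_0^1(k/n+1-\rho)^{-2}d\rho\le n^{2/3+\epsilon}/k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm.transition}}

By Lemma~\ref{lem.stick} we may replace $\xi$ by $\xi_0$. For Gaussian data, Lemma~\ref{lem.one}(a) and Proposition~\ref{prop.gauss} show that the joint distribution function of $(\xi_0(\sigma),\xi_0(\sigma'))$ tends to $F_1(\min\{u,u'\})$ in case (b) and to $F_1(u)F_1(u')$ in case (c). These two limits imply the theorem, so it remains to extend them to (C1). We use the Green function comparison of Erd\H{o}s, Yau, and Yin (2012), replacing one column at a time as in Pillai and Yin (2014).

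Fix $\epsilon=1/100$ and put
\[
\eta=n^{-2/3-4\epsilon},\qquad \eta_1=n^{-2/3-\epsilon},\qquad E_+=b+n^{-2/3+\epsilon},\qquad \Psi=n^{-1/3+5\epsilon}.
\]
Let $\mu_j$ be the eigenvalues of $M$. For $E=b+O(n^{-2/3})$ define
\[
\mathcal{N}_\sigma(E)=\frac1\pi\sum_j\int_E^{E_+}\frac{\eta\,du}{(u-\mu_j)^2+\eta^2}.
\]
W.o.p.\ $\mu\le E_+$, and then $\mu\ge E$ implies $\mathcal{N}_\sigma(E)\ge1/3$. If $\mu\le E-\eta_1$, then (\ref{realaxis}) and Lemma~\ref{lem.one}(b) give
\[
\mathcal{N}_\sigma(E)\lesssim\eta(E_+-E)\,n\eta_1^{-1}|{\rm Im}\,g(E+\ii\eta_1)|\prec n^{-\epsilon}.
\]
Let $\varphi$ be smooth and nonincreasing, equal to 1 below $1/8$ and to 0 above $1/4$. Then w.o.p.
\[
\I\{\mu\le E-\eta_1\}\le\varphi(\mathcal{N}_\sigma(E))\le\I\{\mu\le E\}.
\]
The Gaussian limits are continuous. It is therefore enough to show that the expectation of
\[
\Phi=\varphi(\mathcal{N}_\sigma(E))\,\varphi(\mathcal{N}_{\sigma'}(E'))
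\]
changes by $o(1/n)$ when one column $v$ of $Z$ is replaced by a Gaussian column. All the intermediate matrices satisfy (C1).

Say that $v$ lies in the first half of $\sigma$, and let a superscript $\circ$ denote its deletion. Schur's formula gives
\[
\frac{\det(z-M)}{\det(z-M^\circ)}=z-\frac1mv^\top K(z)v,\qquad K(z)=z\big(z^2-\Omega Z_1^\circ Z_1^{\circ\top}/m\big)^{-1}\Omega,
\]
where $K$ is complex symmetric and independent of $v$. Write this ratio as $d(z)-\delta(z)$, with $d=z-m^{-1}\tr K$ and $\delta=m^{-1}(v^\top Kv-\tr K)$. Then
\[
\mathcal{N}_\sigma=\mathcal{N}_\sigma^\circ+\pi^{-1}\big\{\arg(d-\delta)(E+\ii\eta)-\arg(d-\delta)(E_++\ii\eta)\big\}.
\]
Apply (F3) at $z^2$, with $N=m-1$ and population $(m-1)\Omega/m$. This changes (\ref{edge}) only by $O(1/n)$. W.o.p., at both values of $z$, the entries of $K$ are within $\Psi$ of those of the real matrix $b^{-1}\Omega(1-\Omega/y_*)^{-1}$, whose norm is bounded. Therefore
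\begin{equation}\label{Kbounds}
|K_{\alpha\beta}|\lesssim1,\quad |{\rm Im}\,K_{\alpha\alpha}|\le\Psi,\quad \|K\|_F\lesssim n\Psi,\quad d=\lambda^*+O(\Psi),\quad \delta\prec\Psi.
\end{equation}
The same holds for $\sigma'$.

Given the other columns, $\Phi$ is a function of the real and imaginary parts of four variables $\delta$, with bounded derivatives near zero. Expand it to third order; the remainder is $O_\prec(\Psi^4)$. Below, $A,B,C$ denote real or imaginary parts of the four matrices $K$.
\begin{itemize}
\item The constant term does not depend on $v$, and the linear terms have mean zero.
\item A second moment differs from its Gaussian value by $m^{-2}\sum_\alpha c_\alpha A_{\alpha\alpha}B_{\alpha\alpha}$, where $c_\alpha$ is the fourth cumulant of $v_\alpha$. This is $O(1/n)$, and it is $O(\Psi/n)$ if $A$ or $B$ is an imaginary part. If both are real parts, the Taylor coefficient is $O(\Psi)$. Indeed, the derivatives of $\arg(d-\delta)$ in ${\rm Re}\,\delta$ at zero are multiples of ${\rm Im}(d^{-j})=O(\Psi)$.
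\item By the moment--cumulant formula, a third moment differs from its Gaussian value by $m^{-3}$ times finitely many sums with bounded weights. Their summands have the forms
\[
A_{\alpha\alpha}B_{\alpha\alpha}C_{\alpha\alpha},\quad
A_{\alpha\alpha}B_{\alpha\beta}C_{\alpha\beta},\quad
A_{\alpha\beta}B_{\alpha\beta}C_{\alpha\beta},\quad
A_{\alpha\alpha}B_{\alpha\beta}C_{\beta\beta}.
\]
By (\ref{Kbounds}) and the Cauchy--Schwarz inequality, each sum is $O(n^2\Psi)$.
\end{itemize}
The total change is $O(\Psi/n+n^\epsilon\Psi^4)=O(n^{-4/3+21\epsilon})=o(1/n)$, as required.\qed

\subsection{Proofs of Theorem~\ref{thm.conditional} and Proposition~\ref{prop.rank}}

Let $G_n(u)=\PP\{\xi(\sigma)\le u\mid\Xb\}$. Theorem~\ref{thm.transition} holds for all sequences of partitions, so its limits are uniform over $\sigma$ and over pairs with $k\ge n/8$. Two independent uniform partitions satisfy $k/n\stackrel{p}{\to}1/4$. Hence $\EE G_n(u)\to F_1(u)$ and
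\[
\EE G_n(u)^2=\PP\{\xi(\sigma_1)\le u,\ \xi(\sigma_2)\le u\}\to F_1(u)^2.
\]
So $G_n(u)\stackrel{p}{\to}F_1(u)$, and the convergence is uniform in $u$ because $F_1$ is continuous. The joint probability in Theorem~\ref{thm.conditional}(b) equals $\EE[\I(\mathcal{A}_n)\prod_iG_n(u_i)]$. This proves that part and Proposition~\ref{prop.rank}(b).

Next, $\hat r(\sigma)>r$ if and only if $\xi(\sigma)>0$. If $r\ge1$, take a fixed $\lambda\in(\lim\lambda^*,\lambda_r)$. Then (\ref{count}), (\ref{URU}) and Lemma~\ref{lem.one}(c) at $x=\psi(\lambda)>b$ show that $\hat r(\sigma)\ge r$ w.o.p. This gives the limit in Proposition~\ref{prop.rank}(a). Consistency of the vote follows from $F_1(0)>1/2$ and Chebyshev's inequality given $\Xb$.\qed

\subsection{Proof of Theorem~\ref{thm.signal}}

Take $E=\psi(\lambda_j)$ and $\rho=1$ in Section~\ref{sec.plant}, so that $\lambda=\lambda_j$ and $\kappa\asymp1$. W.o.p.\ the resolvents $R$ and $R'$ have bounded norm, and (\ref{quad}) gives $x^\top R'x=n^{-1}\tr RR'+O_\prec(n^{-1/2})$. On the other hand, $x\in V$, and $x=\lambda_j^{-1/2}x_++o_p(1)$ by (\ref{xgood}). Lemma~\ref{lem.plant} therefore yields
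\[
x^\top R'x=x^\top(S')^{-1}x=\lambda_j^{-2}\,x_+^\top(I-\cK)^{-1}x_++o_p(1).
\]
By (\ref{xgood}), the vectors $x_+$ and $D'x_-$ are asymptotically orthogonal to $x_-$ and $D'x_+$, so the $a_0$ term of $\cK$ may be dropped. Their own inner product tends to $\omega$. Two applications of the Sherman--Morrison formula now give
\begin{equation}\label{tworesolvents}
\frac1n\tr RR'\stackrel{p}{\to}\frac1{\lambda_j^2}\cdot\frac{1-a_-(1-\omega^2)}{1-a_+-a_-+a_+a_-(1-\omega^2)}.
\end{equation}

Put $\Delta_\sigma=n^{-1/2}(\chi_j^\top R\chi_j-\tr R)$, and consider the matrix $\Lambda^{-1}-U^\top R(E+u/\sqrt n)U$. By (\ref{URU}), its off-diagonal entries are $O_\prec(n^{-1/2})$. Its diagonal entries other than the $j$th have nonzero limits, of which $r_0+j-1$ are negative. By Lemma~\ref{lem.one}(c), the $j$th equals
\[
n^{-1/2}\big[u/\{\lambda_j^2\dot\psi(\lambda_j)\}-\Delta_\sigma\big]+O_\prec(n^{-1}).
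\]
Taking the Schur complement on this entry changes it by $O_\prec(n^{-1})$. So by (\ref{count}), w.o.p.\ the event $\sqrt n\{\hat\lambda_j(\sigma)-E\}\le u$ is the event $\lambda_j^2\dot\psi(\lambda_j)\Delta_\sigma\le u+O_\prec(n^{-1/2})$.

Given $Z$, a linear combination of finitely many $\Delta_\sigma$ is $n^{-1/2}$ times a centered Gaussian quadratic form whose matrix has bounded norm. By Lyapunov's theorem, the $\Delta_\sigma$ are jointly asymptotically normal, with covariances given by the limits of $2n^{-1}\tr RR'$. Part~(a) follows from (\ref{tworesolvents}), and the case $\omega=1$ gives the variances.

For any number $L$ of independent uniform partitions, all pairwise values of $\omega$ tend to zero. Hence $(\zeta_j(\sigma_i))_{i\le L}$ converges in law to $(\sqrt{1-f_j}\,G+\sqrt{f_j}\,G_i)_{i\le L}$, where $G,G_1,\ldots,G_L$ are independent standard normal variables. For bounded continuous $\varphi_i$,
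\[
\EE\prod_{i\le L}\varphi_i(\zeta_j(\sigma_i))=\EE\prod_{i\le L}\EE\{\varphi_i(\zeta_j(\sigma))\mid\Xb\}.
\]
All mixed moments of the conditional law thus converge to those of $N(\sqrt{1-f_j}\,G,f_j)$, which proves (b).\qed

\section*{References}
\begin{description}
\item Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. {\it Proceedings of the 49th IEEE Symposium on Foundations of Computer Science}, 793--802.

\item Bai, Z. and Silverstein, J. W. (2010). {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

\item Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. {\it Journal of Multivariate Analysis}, 106, 167--177.

\item Bao, Z., Cipolloni, G., Erd\H{o}s, L., Henheik, J., and Kolupaiev, O. (2025). Decorrelation transition in the Wigner minor process. arXiv:2503.06549.

\item Benaych-Georges, F., Guionnet, A., and Ma\"{\i}da, M. (2011). Fluctuations of the extreme eigenvalues of finite rank deformations of random matrices. {\it Electronic Journal of Probability}, 16, 1621--1662.

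\item Bordenave, C., Lugosi, G., and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. {\it Probability Theory and Related Fields}, 177, 1103--1135.

\item Chatterjee, S. (2014). {\it Superconcentration and Related Topics}. Springer.

\item Cipolloni, G., Erd\H{o}s, L., and Schr\"oder, D. (2021). Quenched universality for deformed Wigner matrices. arXiv:2106.10200.

\item Erd\H{o}s, L., Yau, H.-T., and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. {\it Advances in Mathematics}, 229, 1435--1515.

\item Fan, Z. and Johnstone, I. M. (2022). Tracy--Widom at each edge of real covariance and MANOVA estimators. {\it Annals of Applied Probability}, 32, 2967--3003.

\item Forrester, P. J. and Nagao, T. (2011). Determinantal correlations for classical projection processes. {\it Journal of Statistical Mechanics}, P08011.

\item Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. arXiv:2301.02739.

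\item Hung, H. and Huang, S.-Y. (2023). On the efficiency-loss free ordering-robustness of product-PCA. Preprint.

\item Hung, H., Jou, Z.-Y., Huang, S.-Y., and Eguchi, S. (2025). The $\phi$-PCA framework: a unified and efficiency-preserving approach with robust variants. arXiv:2510.13159.

\item Hung, H., Yeh, C.-C., and Huang, S.-Y. (2024). On the asymptotic properties of product-PCA under the high-dimensional setting. arXiv:2407.19725.

\item Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. {\it Probability Theory and Related Fields}, 169, 257--352.

\item Kosterlitz, J. M., Thouless, D. J., and Jones, R. C. (1976). Spherical model of a spin-glass. {\it Physical Review Letters}, 36, 1217--1220.

\item Lee, J. O. and Schnelli, K. (2016). Tracy--Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. {\it Annals of Applied Probability}, 26, 3786--3839.

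\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\it Statistica Sinica}, 17, 1617--1642.

\item Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. {\it Annals of Applied Probability}, 24, 935--1001.

\item Wang, H. (2022). Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531.

\item Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it Journal of Multivariate Analysis}, 101, 2060--2077.
\end{description}

\end{document}
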